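# The $O(\sqrt{n}L)$ iteration bound for monotone linear complementarity problems is tight in both factors, unless iterated computation can be parallelized

Claude

*Autonomous unpublished manuscript*

**Abstract** Wide-neighborhood predictor-corrector algorithms reduce the duality gap of a monotone linear complementarity problem (LCP) of dimension $n$ by a factor $2^{-L}$ in $O(\sqrt nL)$ iterations. We show that the whole product $\sqrt nL$ is necessary, up to arbitrarily small powers of $n$, for every precision $\log^2n\le L\le\sqrt n$. The result covers all algorithms whose iterations have Boolean circuits of polynomial size and depth $n^{o(1)}$. It assumes that iterating a small circuit is in general inherently sequential, even for nonuniform algorithms. Under this assumption no bound such as $O(\sqrt{nL})$ or $O(\sqrt nL^{0.99})$ is possible, and $\sqrt n$ bits of accuracy already require nearly $n$ iterations. The proof rests on an unconditional theorem: one skew-symmetric LCP with a nearly centered starting point can simulate nearly $\sqrt nL$ successive applications of a small circuit.

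**Keywords** Linear complementarity problem · Interior-point methods · Mehrotra-type predictor-corrector algorithm · Lower bound · Parallel complexity · Nonnegative rank

## 1 Introduction

Let $q\in R^n$, and let $M\in R^{n\times n}$ satisfy $x^TMx\ge0$ for all $x$. The monotone LCP asks for a solution of

$$s=Mx+q,\qquad x^Ts=0,\qquad x\ge0,\quad s\ge0. \tag{1.1}$$

If $M$ is skew-symmetric, then $x^Ts=q^Tx$ on the feasible set, and (1.1) is a linear program.

Kojima, Mizuno and Yoshise [13] proved that a short-step method reduces the gap $x^Ts$ by a factor $2^{-L}$ in $O(\sqrt nL)$ iterations. Ai and Zhang [1] reached the same bound in a wide neighborhood $\mathcal N(\tau,\beta)$ of the central path. Liu, Shang and Liu [14] added a corrector in the manner of Mehrotra [16]. Their corrector saves iterations in experiments, but the bound remains $O(\sqrt nL)$. One would like to know whether more correctors, other neighborhoods or better step-length searches could ever lower it. Two things could be hoped for: a smaller power of $n$, or a cost per digit that decreases as more digits are computed.

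The known lower bounds answer this only in part. Those of Todd and Ye [19], Mut and Terlaky [17] and Allamigeon et al. [2] concern particular classes of path-following methods. The parallel lower bounds of Bubeck et al. [6] require the problem to be hidden in an oracle. Linear programming is P-complete [8], also in approximate forms with preprocessing [12], but this does not determine the joint dependence on $n$ and $L$. Jiang, Kyng and Zöcklein [11] recently solved linear programs with logarithmically many outer iterations, each containing a long sequential inner loop. So a general lower bound must restrict what one iteration may do. We require only that it be parallelizable, as the solution of a linear system is [3].

We study the following problem, in which $L$ controls both the accuracy and the length of each entry of the data.

**Problem $\mathrm{LCP}(n,L)$** The input is a skew-symmetric $M\in R^{n\times n}$ and a vector $q\in R^n$. Their entries are integer multiples of $2^{-L}$ of absolute value at most $n$, and $\|Me+q-e\|\le n^{-2}$. Find a rational $x\ge0$ such that $s=Mx+q\ge0$ and $x^Ts\le2^{-L}$.

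For fixed $\tau,\beta\in(0,1)$ and large $n$, the point $(e,Me+q)$ lies in $\mathcal N(\tau,\beta)$. Hence the algorithm of [14] solves the problem in $O(\sqrt nL)$ iterations when $L\ge\log n$.

If every polynomial-time problem had circuits of polynomial size and polylogarithmic depth, then so would $\mathrm{LCP}(n,L)$. Some hypothesis is therefore needed. Write $f^T$ for the $T$-fold iterate of a map $f:\{0,1\}^v\to\{0,1\}^v$.

**Hypothesis (H)** There are no constants $C,\delta>0$ such that, for all large $T$ and every $f$ with a circuit of size at most $2^{(\log T)^{1/6}}$, the map $f^T$ has a circuit of size at most $T^C$ and depth at most $T^{1-\delta}$.

This is a worst-case, nonuniform form of the assumption behind time-lock puzzles and verifiable delay functions [4,5,18]. It holds if even one family of maps, such as a hash function, remains sequential against circuits for quasi-polynomially many iterations.

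Our main result (Theorem 3.3) states that under (H), for every $\delta>0$ and every polynomially bounded $L\ge\log^2n$, no circuits of polynomial size and depth

$$O\big(n^{-\delta}\min\{\sqrt nL,\ n\}\big)$$

solve $\mathrm{LCP}(n,L)$. The proof simulates a computation by an LCP, and the main difficulty is to obtain the product. We simulate $t$ steps with about $t^2$ variables and few digits. Chaining $K$ copies of this construction gives $n\approx Kt^2$ and $L\approx K$, hence only $tK\approx\sqrt{nL}$ steps. We show that the $K$ stages can share their variables. Each stage uses a small, input-dependent part of them, and later stages, working at smaller scales, use what remains. This gives $n\approx t^2+K^2$.

Several ingredients come from earlier work. The passage from nonnegative factorizations to linear programs is due to Yannakakis [20]. Hrubeš [10] bounded the nonnegative rank of a slightly decreased Hamming distance matrix by circuit size. Theorem 3.1 is a trade-off between this rank and the size of the decrease. Polynomial fingerprints are used as in interactive proofs [9,15], and reductions that preserve polynomial speed-ups were studied by Condon [7]. The starting point is obtained by the bordering device of Ye, Todd and Mizuno [21].

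Section 2 develops the rank inequalities. Section 3 converts them into LCPs and proves the lower bound. Section 4 applies it to interior-point algorithms, and Sect. 5 concludes.

We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $[\,\cdot\,]$ for the indicator of a condition. Logarithms have base 2. Circuits are Boolean, have fan-in two and may be nonuniform. Their size counts inputs and gates. Throughout, $n$ is sufficiently large.

## 2 Nonnegative rank and iterated maps

We fix the parameters

$$m=\lceil(\log n)^{1/6}\rceil+1,\quad w=2^m,\quad k=m^2,\quad N=w^k,\quad \Lambda=w^m(2k+1)^k,\quad \theta=\Lambda/N .$$

Let $p$ be the largest power of two with $100w^2p\,\theta\le1$, and put

$$\eta=\frac1{4wp},\qquad \gamma=\frac{\eta}{4N}.$$

Since $\log N=m^3$ and $\log\Lambda=O(m^2\log m)$, we have

$$p=N^{1-o(1)},\qquad 2^{O(m^5)}=n^{o(1)}. \tag{2.1}$$

A *state* is an element of $\{0,1\}^w$. A *kernel* is a real function $A(a,b)$ of two states, and products of kernels are taken entrywise. The nonnegative rank $\operatorname{rk}_+A$ is the least number of terms in a representation

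$$A(a,b)=\sum_iU_i(a)V_i(b),\qquad U_i,V_i\ge0.$$

It is subadditive and submultiplicative. It does not increase when $a,b$ are replaced by $g(a),g(b)$, or when $A$ is multiplied by $\omega(a)\omega(b)$ with $\omega\ge0$. A nonnegative kernel that depends on $a$ only through a function with $c$ values has nonnegative rank at most $c$. A *rectangle* is a product of two sets of states. Extending a function on a rectangle by zero does not change its nonnegative rank.

We write

$$A\preceq B\quad\text{if}\quad \operatorname{rk}_+(B-A)\le2^{O(m^5)},$$

with an absolute constant in the exponent. We may add $N^{O(1)}$ such relations with nonnegative coefficients, and we may multiply one by a kernel $C\succeq0$. Each derivation below uses a bounded number of rounds of these operations. The Hamming distance $d(a,b)=\sum_i[a_i\ne b_i]$ satisfies $0\preceq d\preceq w$.

**Lemma 2.1** *If a matrix $Y$ has rank at most $r$, where $r\ge1$, and its entries have absolute value at most $1/r$, then the matrix with entries $1-Y(a,b)$ has nonnegative rank at most $2r$.*

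*Proof* Among the rows choose a basis of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus $Y(a,b)=\frac1r\sum_{i=1}^r\phi_i(a)\psi_i(b)$ with $|\phi_i|,|\psi_i|\le1$. Now use

$$2(1-\phi\psi)=(1+\phi)(1-\psi)+(1-\phi)(1+\psi).\qquad\square$$

We need a code with $N$ positions and $N$ symbols in which distinct states agree in only $N^{o(1)}$ positions. This property must be certified by a small nonnegative factorization.

Let $\mathbb F$ be the field with $w$ elements. Suppose that the length of a vector $y$ over $\mathbb F$ is divisible by $2k$. Cut $y$ into blocks of length $2k$ and read each block as the coefficients of a polynomial. Let $y\{r\}$ be the vector of values of these polynomials at $r\in\mathbb F$.

For a state $a$ and $r=(r_1,\dots,r_k)\in\mathbb F^k$ we define vectors $y^i_j$ of length $2^{m-i}k$, for $0\le i\le m$ and $0\le j\le k$. Every $y^0_j$ is the state $a$, padded with zeros, and

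$$y^{i+1}_j=\big(y^i_0\{r_1\},\ y^i_1\{r_2\},\ \dots,\ y^i_{j-1}\{r_j\},\ 0,\dots,0\big). \tag{2.2}$$

The vector $y^i_j$ depends only on $a$ and $r_1,\dots,r_j$. Increasing $j$ changes only the padding zeros in (2.2). Put

$$h_r(a)=y^m_k\in\mathbb F^k,\qquad H_r(a,b)=[h_r(a)=h_r(b)],\qquad H=\frac1N\sum_{r\in\mathbb F^k}H_r .$$

Since $h_r$ takes at most $N$ values, $0\preceq H_r\preceq1$.

**Lemma 2.2** *We have $1-H_r\preceq d$ and $Hd\preceq\theta d$.*

*Proof* The map $h_r$ is linear, so $h_r(a)=\sum_ia_iv_i$ for fixed $v_i\in\mathbb F^k$. Let $D_i(a,b)$ indicate that the $i$th partial sums for $a$ and $b$ differ. The kernel $D_{i-1}+[a_i\ne b_i]-D_i$ is nonnegative and depends on $a$ through at most $2N$ values. Summing over $i$ proves the first relation.

For a prefix $\pi=(r_1,\dots,r_j)$, let $C_\pi$ be the sum of $H_r$ over all $r$ extending $\pi$. Put $\Lambda_{i,j}=w^{m-i}(2k+1)^{k-j}$. Consider a rectangle throughout which one fixed coordinate of $y^i_j$ differs between $a$ and $b$. We claim that on this rectangle

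$$\operatorname{rk}_+(\Lambda_{i,j}-C_\pi)\le Nw^{(4k+2)(k-j)}. \tag{2.3}$$

If $i=m$, the difference persists in $h_r$, so $C_\pi=0$. If $j=k$, then $C_\pi=H_r$. The claim holds in both cases.

Otherwise we use downward induction on $j$. Split the rectangle into at most $w^{4k}$ rectangles by fixing, for both states, the block that contains the differing coordinate. On each of them the difference of the two blocks is a fixed nonzero polynomial, which has fewer than $2k$ roots. If $r_{j+1}$ is not a root, then a fixed coordinate of $y^{i+1}_{j+1}$ differs. If it is a root, then the original coordinate of $y^i_{j+1}$ still differs.

Add the $w$ corresponding factorizations. Their constants sum to at most

$$w\Lambda_{i+1,j+1}+2k\Lambda_{i,j+1}=\Lambda_{i,j},$$

so one further constant term completes the factorization. If $B$ is the bound (2.3) for $j+1$, we have used at most $w^{4k}(wB+1)\le w^{4k+2}B$ terms. This proves the claim.

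Apply (2.3) with $i=j=0$ to the $2w$ rectangles $\{a_l=0,b_l=1\}$ and $\{a_l=1,b_l=0\}$. Their indicators sum to $d$, so

$$\operatorname{rk}_+\big((\Lambda-NH)d\big)\le2wN^{4k+3}=2^{O(m^5)}.\qquad\square$$

Let $E=H^2$ and $\Phi=1-E$. These kernels approximate $[a=b]$ and $[a\ne b]$. They satisfy

$$0\preceq E\preceq1,\qquad \Phi\preceq2d,\qquad Ed\preceq\theta^2d,\qquad d\preceq2w\Phi. \tag{2.4}$$

The second relation follows from $\Phi=(1+H)(1-H)$, and the third from two applications of Lemma 2.2. The last follows from $d=Ed+\Phi d\preceq d/2+w\Phi$.

For a map $g$ from states to states, define

$$d^g(a,b)=d(g(a),g(b)),\qquad F_g=\eta d-Ed^g .$$

Nonnegativity of $F_g$ is a quantitative form of the statement that equal inputs give equal outputs. We have $|F_g|\le w$, and the ordinary rank of $F_g$ is $N^{O(1)}$.

An *instruction* replaces one bit of the state by a Boolean function of two of its bits. The identity is allowed. A *program* is a composition of instructions.

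**Lemma 2.3** *Every map $g$ satisfies $F_g+d^g\preceq(2w+1)d$. If $g$ is an instruction, then $F_g\succeq0$.*

*Proof* By (2.4), $F_g+d^g=\eta d+\Phi d^g\preceq(2w+1)d$.

For an instruction, the new bit can differ only if one of the two bits read differs. This inequality involves only two bits of $a$, so $d^g\preceq2d$. Hence $Ed^g\preceq2\theta^2d\preceq\eta d$. □

The next lemma composes $p$ maps without increasing $\eta$. Each map is tagged with different positions of the codeword of the initial state. Fix a partition of $\mathbb F^k$ into $p$ classes of equal size, and let $i(r)$ be the class of $r$.

**Lemma 2.4** *Let $g=g_p\circ\dots\circ g_1$. Put $a^0=a$ and $a^i=g_i(a^{i-1})$, define $b^i$ likewise, and let $F_i(a,b)=F_{g_i}(a^{i-1},b^{i-1})$. There are numbers $\lambda_r\in[0,1]$ such that*

$$F_g\succeq\sum_{r\in\mathbb F^k}\lambda_r\Big(H_rF_{i(r)}+2\gamma(1-H_r)\Big). \tag{2.5}$$

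*Proof* A subscript $i$ on $d$, $E$ or $\Phi$ means evaluation at $(a^i,b^i)$. Thus $F_i=\eta d_{i-1}-E_{i-1}d_i$. Let $G_i$ be the average of $H_r(a,b)$ over class $i$, so that $\sum_iG_i=pH$. Put $X_i=E_0\Phi_i$.

Lemma 2.2 and (2.4) give

$$\begin{aligned}
X_i&=E_0\Phi_{i-1}\Phi_i+E_0E_{i-1}\Phi_i\preceq X_{i-1}+2E_0E_{i-1}d_i,\\
E_0&=E_0G_i+E_0(1-G_i)\preceq G_i+\theta^2d_0,\\
G_id_{i-1}&=G_iE_0d_{i-1}+G_i\Phi_0d_{i-1}\preceq2wX_{i-1}+2wG_id_0 .
\end{aligned}$$

Multiply the second line by $E_{i-1}d_i$. Since $0\preceq E_{i-1}d_i\preceq w$, we obtain

$$E_0E_{i-1}d_i\preceq\eta G_id_{i-1}-G_iF_i+w\theta^2d_0 .$$

Combining this with the other two lines and $4w\eta=1/p$ yields

$$X_i+2G_iF_i\preceq\Big(1+\frac1p\Big)X_{i-1}+\frac1pG_id_0+2w\theta^2d_0 .$$

Multiply by $\sigma_i=(1+1/p)^{p-i}\le3$ and sum over $i$. Since $X_0\preceq2\theta^2d_0$,

$$X_p+2\sum_i\sigma_iG_iF_i\preceq6\theta^2d_0+3Hd_0+6pw\theta^2d_0\preceq4\theta d_0 .$$

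Now $E_0d_p\preceq2wX_p$, and $8w\theta\le\eta/2$ by the choice of $p$. Therefore

$$F_g\succeq\frac\eta2d+4w\sum_i\sigma_iG_iF_i .$$

Take $\lambda_r=4w\sigma_{i(r)}p/N\le1$. The relation (2.5) follows, because

$$\sum_r2\gamma\lambda_r(1-H_r)\preceq2\gamma Nd=\frac\eta2d.\qquad\square$$

From now on $R=2^{O(m^5)}$ denotes a fixed integer that bounds the nonnegative ranks in Lemmas 2.3 and 2.4 and the ordinary rank of every $F_g$.

We turn to the sharing of variables between scales. A *list* $(u,\omega)$ of length $c$ assigns to every state $a$ the states $u_1(a),\dots,u_c(a)$ and the nonnegative weights $\omega_1(a),\dots,\omega_c(a)$, subject to

$$\omega_{j+1}(a)\le\omega_j(a)/n .$$

For a kernel $F$ put

$$F\langle u,\omega\rangle(a,b)=\sum_{j=1}^c\omega_j(a)\,\omega_j(b)\,F\big(u_j(a),u_j(b)\big).$$

Given bits $\chi_j(a)$, we form the *selected list* separately for each $a$. We keep the entries with $\chi_j(a)=1$ in their original order, and pad with entries of weight zero.

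Selection may misalign the lists of $a$ and $b$. The key observation is that the resulting error is smaller, by a factor of order $1/n$, than the scale at which the selections disagree.

**Lemma 2.5** *Let $|F|\le w$ and $\operatorname{rank}F\le R$. Let $(u,\omega)$ have length $c\le\sqrt n$, and let $(u',\omega')$ be the list selected by $\chi$. Define*

$$B(a,b)=\sum_{j=1}^c\omega_j(a)\omega_j(b)\Big(\chi_j(a)\chi_j(b)F\big(u_j(a),u_j(b)\big)+\gamma[\chi_j(a)\ne\chi_j(b)]\Big).$$

*Then $\operatorname{rk}_+\big(B-F\langle u',\omega'\rangle\big)\le8c^2R$.*

*Proof* Let $S_j$ be the kernel $F\langle\cdot\rangle$ of the list selected from entries $j,\dots,c$ only. Then $S_1=F\langle u',\omega'\rangle$, $S_{c+1}=0$ and $\operatorname{rank}S_j\le cR$. Let $B_j$ be the $j$th summand of $B$. It suffices to show that

$$\operatorname{rk}_+(B_j-S_j+S_{j+1})\le8cR .$$

This kernel vanishes where $\chi_j(a)=\chi_j(b)$. It also vanishes where $\omega_j(a)\omega_j(b)=0$. What remains consists of two rectangles on which the bits differ and both weights are positive. There $B_j=\gamma\omega_j(a)\omega_j(b)$.

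On these rectangles one of the two selected lists starts after entry $j$. Relative to $\omega_j(a)\omega_j(b)$, the successive products of weights in $S_j$ are therefore at most $n^{-1},n^{-3},\dots$. Those in $S_{j+1}$ are at most $n^{-2},n^{-4},\dots$. Hence

$$\frac{|S_j-S_{j+1}|}{\gamma\,\omega_j(a)\omega_j(b)}\le\frac{2w}{\gamma n}\le\frac1{2cR},$$

where the last inequality uses (2.1) and $c\le\sqrt n$. The matrix $(S_j-S_{j+1})/(\gamma\omega_j(a)\omega_j(b))$ has rank at most $2cR$. Lemma 2.1 gives at most $4cR$ terms on each rectangle. □

**Lemma 2.6** *Let $g$ be a program with $p^J$ instructions, and let $(u,\omega)$ be a list of length $K\le\sqrt n/2$. Then*

$$\operatorname{rk}_+F_g\langle u,\omega\rangle\le2^{O(m^5)}\big(36^JK^2+N^{2J}\big).$$

*Proof* Let $\nu_J(c)$ be the supremum of this rank over all such programs and all lists of length $c$. Lemma 2.3 gives $\nu_0(c)\le cR$. For $J\ge1$ and $c\le\sqrt n$ we prove

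$$\nu_J(c)\le N^2\nu_{J-1}(c')+9N^2Rc^2,\qquad c'=\lceil6c/N\rceil+2w. \tag{2.6}$$

Cut $g$ into $p$ programs $g_i$ of length $p^{J-1}$. Choose $\xi_1,\dots,\xi_c\in\mathbb F^k$ independently and uniformly. For $r,z\in\mathbb F^k$ define

$$\chi^{r,z}_j(a)=[h_r(u_j(a))+\xi_j=z].$$

For fixed $a,r,z$ these $c$ bits are independent with mean $1/N$. The probability that at least $c'$ of them equal one is at most

$$\binom c{c'}N^{-c'}\le\Big(\frac{3c}{Nc'}\Big)^{c'}\le2^{-2w}.$$

There are $2^wN^2<2^{2w}$ triples $(a,r,z)$. We can therefore fix the $\xi_j$ so that every selected list $(u^{r,z},\omega^{r,z})$ can be given length $c'$.

Apply Lemma 2.5 to $F_{i(r)}$ and $\chi^{r,z}$, and call the resulting kernel $B^{r,z}$. With $H_r$ evaluated at $(u_j(a),u_j(b))$, we have

$$\sum_z\chi^{r,z}_j(a)\chi^{r,z}_j(b)=H_r,\qquad \sum_z[\chi^{r,z}_j(a)\ne\chi^{r,z}_j(b)]=2(1-H_r).$$

So (2.5), applied to each entry of the list, gives

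$$\operatorname{rk}_+\Big(F_g\langle u,\omega\rangle-\sum_{r,z}\lambda_rB^{r,z}\Big)\le cR .$$

Each $B^{r,z}$ is the sum of $F_{i(r)}\langle u^{r,z},\omega^{r,z}\rangle$ and a kernel of nonnegative rank at most $8c^2R$. The former is the kernel $F_{g_{i(r)}}\langle\cdot\rangle$ of a list of length $c'$, obtained by applying $g_{i(r)-1}\circ\dots\circ g_1$ to the selected states. Its nonnegative rank is at most $\nu_{J-1}(c')$. This proves (2.6).

Starting from $c_0=K$, the successive lengths satisfy $c_i\le(6/N)^iK+6w\le\sqrt n$. Thus

$$\nu_J(K)\le9N^2R\sum_{i=0}^JN^{2i}c_i^2\le18N^2R\sum_{i=0}^J\big(36^iK^2+36w^2N^{2i}\big),$$

and the lemma follows. □

## 3 The simulation and the lower bound

The first two theorems are unconditional. In both, $\alpha\in(0,1/2)$ is fixed and $n$ exceeds a threshold depending only on $\alpha$.

Let $f:\{0,1\}^v\to\{0,1\}^v$ have a circuit of size at most $2^{(\log n)^{1/6}}$, and let

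$$1\le t,K\le n^{1/2-\alpha} \tag{3.1}$$

be integers. For a state $a$, let $\varphi(a)$ be a specified output bit of $f^{tK}(a_1,\dots,a_v)$.

**Theorem 3.1** *For $f$, $t$, $K$ and $\varphi$ as above, the kernel*

$$d(a,b)-n^{-2K}[\varphi(a)\ne\varphi(b)]$$

*has nonnegative rank at most $n^{1-\alpha}$.*

*Proof* The circuit for $f$ has size at most $w/2$. A program can evaluate its gates in scratch bits, copy its outputs to further scratch bits, and copy these back to the first $v$ bits. This takes at most $2w$ instructions.

Let $J$ be least with $p^J\ge2wt$. After padding with identities we have a program $g$ of length $p^J$ that applies $f^t$ to the first $v$ bits. By (2.1) and (3.1),

$$N^{2J}\le n^{1-2\alpha+o(1)},\qquad 36^J=n^{o(1)} .$$

Apply Lemma 2.6 to the list $u_j(a)=g^{j-1}(a)$, $\omega_j(a)=n^{1-j}$, $1\le j\le K$. It gives

$$\operatorname{rk}_+F_g\langle u,\omega\rangle\le n^{1-2\alpha+o(1)}.$$

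Write $d^{(j)}(a,b)=d(g^j(a),g^j(b))$. Lemma 2.3 implies $F_g\preceq nd-d^g$. Adding $Kn^{o(1)}$ terms to the factorization therefore produces one of

$$\sum_{j=1}^Kn^{2-2j}\big(nd^{(j-1)}-d^{(j)}\big)=nd-n^{2-2K}d^{(K)}-\sum_{j=1}^{K-1}\big(n^{2-2j}-n^{1-2j}\big)d^{(j)} .$$

Each $d^{(j)}$ is a sum of $2w$ indicators of rectangles. Two of those in $d^{(K)}$ sum to $[\varphi(a)\ne\varphi(b)]$. With at most $2wK$ further terms we obtain $nd-n^{1-2K}[\varphi(a)\ne\varphi(b)]$. The total number of terms is at most $n^{1-2\alpha+o(1)}\le n^{1-\alpha}$. Divide by $n$. □

**Theorem 3.2** *Let $f$, $t$, $K$ and $\varphi$ be as above, and let $L\ge K\log^2n$ be an integer. There are a matrix $M$, vectors $q(a)$ and indices $i_0,i_1$ with the following properties.*

1. *For every state $a$, the pair $(M,q(a))$ is an instance of $\mathrm{LCP}(n,L)$.*
2. *Each entry of $q(a)$ depends on at most one bit of $a$.*
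3. *Every valid output $x$ for $(M,q(a))$ satisfies $\varphi(a)=[x_{i_1}>x_{i_0}]$.*

*Proof* Put $\kappa=n^{-2K}$. By Theorem 3.1,

$$d(a,b)-\kappa[\varphi(a)\ne\varphi(b)]=U(a)^TV(b)$$

with nonnegative vectors of length at most $n^{1-\alpha}$. Discard zero terms and scale so that $\max_bV_i(b)=1$. Then $U_i(a)\le w$. Define

$$\begin{aligned}
z(b)&=\big(b,\ e-b,\ 1-\varphi(b),\ \varphi(b),\ V(b)\big),\\
\ell(a)&=\big(e-a,\ a,\ -\kappa\varphi(a),\ -\kappa(1-\varphi(a)),\ -U(a)\big).
\end{aligned}$$

These vectors have length $n_1=o(n)$. They satisfy $0\le z(b)\le e$, $\|\ell(a)\|_1\le n^2$ and $\ell(a)^Tz(b)=0$ for all $a,b$.

Let $P$ be the orthogonal projector onto the span of all $\ell(a)$, so that $Pz(b)=0$. Put $\Delta=2^{-\lfloor L/2\rfloor}$. Round the entries of $P$ toward zero to multiples of $\Delta$, obtaining $\tilde P$. For $z=(z',z'',\zeta_0,\zeta_1,z''')\ge0$, consider the system

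$$z\le(a,e-a,e),\qquad -n\Delta e\le\tilde Pz\le n\Delta e,\qquad -\zeta_0-\zeta_1\le-1. \tag{3.2}$$

Write it as $Az\le c(a)$, adding rows $0\le0$ until $A$ has $n-1-n_1$ rows. The entries of $A$ and $c(a)$ lie in $[-1,1]$, and $z(a)$ is a solution.

We first show that approximate solutions determine $\varphi(a)$. Suppose that

$$z\ge0,\qquad Az\le c(a)+\Delta e. \tag{3.3}$$

Then $\|z\|_\infty\le2$ and $\|Pz\|_\infty\le3n\Delta$. Hence $|\ell(a)^Tz|=|\ell(a)^TPz|\le3n^3\Delta$. Since $U(a)^Tz'''\ge0$,

$$\kappa\,\zeta_{1-\varphi(a)}\le(e-a)^Tz'+a^Tz''-\ell(a)^Tz\le w\Delta+3n^3\Delta .$$

The assumption $L\ge K\log^2n$ now gives $\zeta_{1-\varphi(a)}\le4n^{2K+3}\Delta<1/4$. As $\zeta_0+\zeta_1\ge1-\Delta$, we conclude that $\varphi(a)=[\zeta_1>\zeta_0]$.

It remains to embed (3.2) in an LCP. Choose a power of two $\sigma\in[n^{-4},n^{-3}]$, and put

$$M_0=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\quad \bar r=e-M_0e,\quad M=\begin{bmatrix}M_0&\bar r\\-\bar r^T&0\end{bmatrix},\quad q(a)=\begin{bmatrix}0\\\sigma c(a)\\n\end{bmatrix}.$$

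All entries are multiples of $2^{-L}$ of absolute value at most $n$. Since $\bar r^Te=n-1$,

$$Me+q(a)-e=(0,\sigma c(a),0),$$

which has norm at most $n^{-2}$. This proves properties 1 and 2.

The point $x^*=(\sigma z(a),0,0)$ has slack

$$s^*=\big(0,\ \sigma(c(a)-Az(a)),\ s_n^*\big),\qquad s^*_n\ge n-n^2\sigma\ge1 .$$

So it solves (1.1). Let $x$ be any valid output, with slack $s$. Skew-symmetry gives $(x-x^*)^T(s-s^*)=0$, and therefore

$$x_n\le x^Ts^*+s^Tx^*=x^Ts\le2^{-L}.$$

Write the first block of $x$ as $\sigma z$. Nonnegativity of the second block of $s$ yields

$$Az\le c(a)+\frac{nx_n}{\sigma}e\le c(a)+n^52^{-L}e\le c(a)+\Delta e .$$

Thus (3.3) holds. Property 3 follows, with $i_0,i_1$ the positions of $\zeta_0,\zeta_1$. □

We can now prove the main result.

**Theorem 3.3** *Assume (H). Let $\delta>0$, and let $L=L(n)$ be an integer function with $\log^2n\le L(n)\le n^{O(1)}$. No family of circuits of size $n^{O(1)}$ and depth*

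$$O\big(n^{-\delta}\min\{\sqrt nL,\ n\}\big)$$

*solves $\mathrm{LCP}(n,L)$ for all large $n$.*

*Proof* Suppose that such circuits exist. We may assume $\delta<1/2$. Put $D=\min\{\sqrt nL,n\}$ and

$$\alpha=\delta/4,\qquad t=\lfloor n^{1/2-\alpha}\rfloor,\qquad K=\min\{t,\lfloor L/\log^2n\rfloor\}.$$

Then $Dn^{-\delta/2-o(1)}\le tK\le n$.

Let $f$ have a circuit of size at most $2^{(\log n)^{1/6}}$, and let $1\le t'\le t$ and $1\le K'\le K$. Theorem 3.2 computes each output bit of $f^{t'K'}$ as follows. We hard-wire $M$, form $q(a)$, run the assumed circuit, and compare two of its output numbers. Forming $q(a)$ and comparing take depth $O(\log^2n)$. Treating all output bits in parallel, we obtain a circuit for $f^{t'K'}$ of polynomial size and depth $O(n^{-\delta}D)$.

The map $f^n$ is a composition of at most $n/(tK)+2$ maps of this form. It therefore has a circuit of polynomial size and depth

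$$O\Big(\frac n{tK}\,n^{-\delta}D\Big)\le n^{1-\delta/2+o(1)}\le n^{1-\delta/3}.$$

All constants are independent of $f$. This contradicts (H) with $T=n$. □

## 4 Consequences for interior-point algorithms

Say that an algorithm has *parallelizable iterations* if it stores $n^{O(1)}$ bits, and its initialization, each iteration and its output step have circuits of size $n^{O(1)}$ and depth $n^{o(1)}$.

Linear systems with entries of polynomial length can be solved in polynomial size and polylogarithmic depth [3]. An iteration may therefore contain $n^{o(1)}$ successive rounds, each solving polynomially many linear systems or testing polynomially many step lengths. The systems need not share a coefficient matrix, and the iterates need not stay in any neighborhood. With iterates stored to polynomially many bits, this covers the direction splitting of [1], the corrector and bisection of [14], and any polylogarithmic number of further correctors.

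**Corollary 4.1** *Assume (H), and consider an algorithm with parallelizable iterations that solves $\mathrm{LCP}(n,L)$.*

1. *For any $\delta>0$ and any integer function $L(n)$ with $\log^2n\le L\le\sqrt n$, its worst-case number of iterations is not $O(n^{1/2-\delta}L)$.*
2. *If it needs $O(n^{\alpha_1}L^{\alpha_2})$ iterations throughout this range, then $\alpha_1\ge1/2$ and $\alpha_1+\alpha_2/2\ge1$. In particular, $\alpha_1=1/2$ forces $\alpha_2\ge1$.*

*Proof* Composing $O(n^{1/2-\delta}L)$ iterations gives circuits of polynomial size and depth $O(n^{1/2-\delta/2}L)$, contrary to Theorem 3.3. The second statement follows by taking $L=\lceil\log^2n\rceil$ and $L=\lfloor\sqrt n\rfloor$. □

For a given $f$, output bit and choice of parameters, the matrix in Theorem 3.2 is fixed and only $q$ varies. The proof of Theorem 3.3 is therefore unchanged if the circuit may depend arbitrarily on $M$. So the lower bound survives any preprocessing of $M$ whose result has polynomial size.

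## 5 Conclusions

Under (H), the bound $O(\sqrt nL)$ of [1,13,14] cannot be improved by any power of $n$ for any $\log^2n\le L\le\sqrt n$, as long as the iterations are parallelizable. This holds already for linear programs with a nearly centered starting point. The reason is that each further group of $\log^2n$ digits of the solution can carry nearly $\sqrt n$ new steps of a sequential computation.

The lower bound is conditional, and its reduction is nonuniform: we prove that the matrices exist without giving an efficient way to construct them. It does not exclude gains of order $n^{o(1)}$, so it is consistent with the savings from correctors observed in [14]. For $L>\sqrt n$ it remains at $n^{1-\delta}$. It would be interesting to find a uniform construction, and to determine how the handicap enters the corresponding bound for $P_*(\kappa)$ problems.

## References

1. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**, 400–417 (2005)
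2. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140–178 (2018)
3. Berkowitz, S.J.: On computing the determinant in small parallel time using a small number of processors. Inf. Process. Lett. **18**, 147–150 (1984)
4. Bitansky, N., Goldwasser, S., Jain, A., Paneth, O., Vaikuntanathan, V., Waters, B.: Time-lock puzzles from randomized encodings. In: Proceedings of ITCS (2016)
5. Boneh, D., Bonneau, J., Bünz, B., Fisch, B.: Verifiable delay functions. In: Proceedings of CRYPTO (2018)
6. Bubeck, S., Jiang, Q., Lee, Y.T., Li, Y., Sidford, A.: Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655 (2019)
7. Condon, A.: A theory of strict P-completeness. Comput. Complex. **4**, 220–241 (1994)
8. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inf. Process. Lett. **8**, 96–97 (1979)
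9. Goldwasser, S., Kalai, Y.T., Rothblum, G.N.: Delegating computation: interactive proofs for muggles. J. ACM **62**(4) (2015)
10. Hrubeš, P.: On $\epsilon$-sensitive monotone computations. Comput. Complex. **29** (2020)
11. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
12. Kalai, Y.T., Raz, R., Regev, O.: On the space complexity of linear programming with preprocessing. In: Proceedings of ITCS (2016)
13. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
14. Liu, C., Shang, Y., Liu, H.: An $O(\sqrt nL)$ iteration Mehrotra-type predictor-corrector algorithm for monotone linear complementarity problem. Optim. Lett. **10**, 619–634 (2016)
15. Lund, C., Fortnow, L., Karloff, H., Nisan, N.: Algebraic methods for interactive proof systems. J. ACM **39**, 859–868 (1992)
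16. Mehrotra, S.: On the implementation of a primal-dual interior point method. SIAM J. Optim. **2**, 575–601 (1992)
17. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Technical Report, Lehigh University (2014)
18. Rivest, R.L., Shamir, A., Wagner, D.A.: Time-lock puzzles and timed-release crypto. Technical Report, MIT (1996)
19. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
20. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
21. Ye, Y., Todd, M.J., Mizuno, S.: An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Math. Oper. Res. **19**, 53–67 (1994)
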